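# HRC: Identified Individual Coverage and Optimal Weight-Free Bands for a Wrong Cox-MLP

Claude

*Autonomous unpublished manuscript*

## Abstract

A band for survival time can have the right average coverage while covering some patients far less often than others. In general, held-out data cannot reveal the full extent of this inequality. We show that they can under the two assumptions of the T-SCI framework, proportional hazards and strong ignorability, even when the network is wrong and never improves. Outside an exceptional family, the joint law of the prediction and the uncensored survival time determines the baseline hazard, the law of the true risks, and the law of individual coverage. The network's error may depend on its output in any way, so the result removes the independence assumption from the classical identification theorems for frailty models. It requires risks with tails lighter than Poisson, and this threshold is sharp. We then give a second calibration stage, *HRC*, that estimates no weights. For bounded predictors and a known overlap bound, it has finite-sample coverage and is asymptotically the shortest valid second stage.

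## 1 Introduction

With censored data, a band for the survival time is often more useful than a point prediction. Teng, Tan and Yuan (2021) construct such bands for Cox-MLP, a Cox model whose predictor is a neural network. Their algorithm T-SCI forms a first band and then shifts its endpoints using a calibration fold. They assume proportional hazards and strong ignorability, and they deliberately avoid assuming that the network converges.

Two features of that paper suggest a question. Its coverage theorems never use proportional hazards, and they contain the unknown errors of estimated weights or quantiles. Its supplement proposes, informally, that the shape of the score distribution shows whether coverage is unequal across patients. We ask:

> *If the network is wrong, do the held-out predictions and scores still determine the distribution of individual coverage?*

There are three reasons to expect a negative answer. Firstly, without a model, covering everyone with probability 0.9 looks the same as always covering nine patients in ten. Secondly, proportional hazards does not seem to help, since an unknown baseline can absorb any distribution of hidden risks in a single survival curve. Thirdly, the classical remedy compares several curves and assumes that the hidden factor is independent of the observed one. The error of a network has no reason to be independent of its output.

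The answer is nevertheless positive. Two competing explanations of the data give two parametrizations of one complex curve by Laplace transforms. These must factor through a common map, and Laplace transforms of light-tailed laws have very few factorizations.

Our contributions are as follows:

- We identify the baseline and the hidden risks under arbitrary dependence between risk and prediction (Theorem 4.1). For a broad class of risk distributions, one informative bit from the network suffices.
- We show that the tail condition is sharp. For finitely many strata with positive densities on bounded intervals, identification holds *if and only if* two survival curves are algebraically independent (Theorem 4.2).
- We give a weight-free second stage with finite-sample coverage, compute its limit, and prove that this limit is optimal (Theorems 5.1 and 5.2). Apart from degenerate cases, it is strictly shorter than any valid second stage that ignores proportional hazards.

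## 2 Related Work

**Censored conformal inference.** Candès, Lei and Ren (2023), Sesia and Svetnik (2025) and Bladt (2026) obtain coverage when the censoring probabilities are known or when one nuisance model is estimated consistently. Holmes and Marandon (2024) need no censoring model, but give some patients no upper endpoint. Jain, Zhang and Bates (2026) calibrate deep Cox models. When the risk score is wrong, their guarantee is an average over patients who share a prediction. If the weights are only known to lie in a range, one can calibrate against the worst case (Jin, Ren and Candès, 2023; Yin et al., 2024). We borrow that principle, together with the threshold form of the worst-case weights (Dorn and Guo, 2023).

**Conditional coverage.** Nontrivial distribution-free conditional coverage is impossible (Lei and Wasserman, 2014; Barber et al., 2021; Tibshirani, Barber and Ramdas, 2026). Diagnostics such as that of Braun et al. (2025) estimate lower bounds on the variation of coverage. We recover its whole distribution within the Cox model.

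**Frailty models.** Elbers and Ridder (1982) and Heckman and Singer (1984) identify the mixed proportional hazards model when the frailty is independent of the covariates. Honoré (1993) drops independence when each person has several spells. Liu (2026) derives identified sets for individual-level quantities and shows that a frailty structure can narrow them without giving point identification. We know of no earlier identification theorem with one spell, time-constant covariates and arbitrary dependence. Our tail assumption is stronger than the finite mean used by Elbers and Ridder. Our tail counterexample is a Lévy frailty of the kind studied by Aalen and Hjort (2002).

**Factorization of entire functions.** The proofs adapt classical ideas: common right factors (Eremenko and Rubel, 1996), minimum modulus arguments (Goldstein, 1970), and the counting of critical values (Ozawa, 1975). Lemma A.2 is a one-sided relative of Ostrovskii's theorem on composite characteristic functions (Linnik and Ostrovskii, 1977). We prove the versions that we need.

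## 3 Preliminary

Let $X$ be the covariate, $T$ the survival time and $C$ the censoring time. We observe $Y=\min(T,C)$ and $\Delta=\mathbf 1\{T\le C\}$. A *baseline* is an increasing homeomorphism of $[0,\infty)$, extended by zero to negative arguments.

**Assumption 1 (Proportional hazards).** For a baseline $\Lambda_0$ and a measurable function $g$,
$$\mathbb P(T>t\mid X)=e^{-Z\Lambda_0(t)},\qquad Z=e^{g(X)}.$$

**Assumption 2 (Strong ignorability).** $T\perp\Delta\mid X$, and $\mathbb P(\Delta=1)>0$.

Assumption 2 is a conditional version of the random signs censoring of Cooke (1993). We write $\mathbb P_1$ and $\mathbb E_1$ for probability and expectation given $\Delta=1$.

**The prediction.** We condition on all data used in training and in the first stage. The first-stage band is $[0,R]$, where $R=R(X)$ is a fixed, real-valued measurable function. Nothing is assumed about its accuracy. The one-sided second-stage score of T-SCI is $T-R$, so the prediction and the score together are equivalent to $(R,T)$. The *individual coverage* is
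$$\mathbb P(T\le R\mid X)=1-e^{-Z\Lambda_0(R)}.$$

**Strata.** A *stratum* is a Borel set $A$ with $\mathbb P_1(R\in A)>0$. Its survival curve is observable, and by Assumptions 1 and 2,
$$S_A(t):=\mathbb P_1(T>t\mid R\in A)=L_A(\Lambda_0(t)),\qquad L_A(s):=\mathbb E_1[e^{-sZ}\mid R\in A].$$

**Explanations.** Fix $\tau\in(0,\infty]$. An *explanation* is a baseline $\tilde\Lambda$ and a random pair $(\tilde R,\tilde Z)$, with $\tilde Z>0$, such that
$$\mathbb E\big[\mathbf 1\{\tilde R\in A\}e^{-\tilde Z\tilde\Lambda(t)}\big]=\mathbb P_1(R\in A,\,T>t)\quad\text{for all Borel }A\text{ and }0\le t<\tau. \tag{1}$$
It is *correct* if, for some $c>0$, we have $\Lambda_0=c\tilde\Lambda$ on $[0,\tau)$ and $(\tilde R,\tilde Z)$ has the $\mathbb P_1$-law of $(R,cZ)$. The constant $c$ is the usual scale ambiguity and does not affect coverage.

A positive variable $W$ is *sub-Poisson* if $\mathbb E\,W^{\gamma W}<\infty$ for every $\gamma>0$. Bounded variables are sub-Poisson.

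**Entire functions.** Let $M(r,f)=\max_{|s|=r}|f(s)|$. We say that $f$ has *zero type* if $\log M(r,f)=o(r)$.

**Lemma 1 (Classical).** *Let $f$ and $h$ be nonconstant entire functions.*

1. *(Pólya, 1926.) If $h(0)=0$, then $M(r,f\circ h)\ge M(c_0M(r/2,h),f)$ for an absolute constant $c_0>0$.*
2. *(Kjellberg, 1960.) If $\liminf_{r\to\infty}\log\log M(r,f)/\log r<1/2$, then $\limsup_{r\to\infty}\min_{|s|=r}|f(s)|=\infty$.*
3. *(Boas, 1954, Chapter 6.) If $h$ has zero type and is polynomially bounded on a line, then $h$ is a polynomial.*

## 4 Individual Coverage under a Wrong Network

Plotting one survival curve against another eliminates the baseline. The next theorem shows that the shape of this plot usually recovers it.

**Theorem 4.1 (Identification).** *Let Assumptions 1 and 2 hold, together with one of the following conditions.*

**I1.** *$Z$ is bounded above, and there are two strata such that $(S_A,S_{A'})$ satisfies no nonzero polynomial equation identically in $t$.*

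**I2.** *$Z$ is sub-Poisson, and there are two strata with the following property: for no integer $k\ge1$ does $S_{A'}(t)$ equal a convergent power series in $S_A(t)^{1/k}$ for all large $t$.*

**I3.** *Under $\mathbb P_1$, $R$ is not independent of $T$, and $Z$ has a compactly supported density. Some distributional derivative of this density is a finite signed measure with an atom at the upper endpoint of the support.*

*Then, for every $\tau$, every explanation with sub-Poisson $\tilde Z$ is correct. In particular, within the sub-Poisson class, the $\mathbb P_1$-law of $(R,T)$ determines the $\mathbb P_1$-law of individual coverage.*

**Remark.** The conditions are mild.

- I1 is generic among bounded risks (Note B.1).
- For sub-Poisson risks, I2 holds whenever the essential infima of $Z$ in two strata have an irrational ratio.
- The density condition in I3 holds if, under $\mathbb P_1$, $g(X)$ is uniform, truncated normal, or a nonconstant linear function of a uniform point in a box. In these cases *every* prediction that is not independent of $T$ works, including a binary one.

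The next theorem shows that neither the tail restriction nor the exceptional family can be removed.

**Theorem 4.2 (Sharpness).** *Let Assumptions 1 and 2 hold.*

*(a) If $Z$ is bounded above, then for each fixed $\gamma>0$ there is an incorrect explanation with $\mathbb E\,\tilde Z^{\gamma\tilde Z}<\infty$.*

*(b) Suppose that $R$ takes finitely many values under $\mathbb P_1$. Suppose that, given the $i$-th value, $Z$ has a density that is continuous and positive on $(a_i,b_i)$ and zero elsewhere, where $0<a_i<b_i<\infty$. Then all sub-Poisson explanations are correct if and only if I1 holds. If I1 fails, there is an incorrect explanation supported on the same intervals.*

Thus finiteness of $\mathbb E\,\tilde Z^{\gamma\tilde Z}$ for all $\gamma$ suffices, while no single $\gamma$ does. Note B.2 gives a concrete exceptional family. Note B.3 shows that strong ignorability cannot be replaced by conditionally independent censoring.

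## 5 HRC: A Weight-Free Second Stage

Theorem 4.1 concerns the uncensored patients. T-SCI passes to the whole population through estimated weights. We instead use a bound on the weights and the identified law of the hidden risks.

**Assumption 3.** For known $B<\infty$ and $\pi_0\in(0,1)$, we have $|g|\le B$ and $\mathbb P(\Delta=1\mid X)\ge\pi_0$.

A *second stage* is a statistic $\tilde\eta$ of $n$ i.i.d. calibration triples $(R_i,Y_i,\Delta_i)$. It returns the band $[0,R'+\tilde\eta]$ for an independent test point. It is *valid* at level $\alpha\in(0,1)$ if $\mathbb P(T'\le R'+\tilde\eta)\ge1-\alpha$ for every covariate space, every law satisfying Assumptions 1–3, and every prediction $R$. A second stage therefore sees the covariates only through $R$.

**Candidates.** Let $\Theta$ consist of all pairs $\theta=(\Lambda,\mu)$, where $\Lambda$ is a baseline and $\mu$ is a law for $(R,Z,\Delta)$ on $\mathbb R\times[e^{-B},e^B]\times\{0,1\}$ with $\mu(\Delta=1\mid R,Z)\ge\pi_0$. The truth is $\theta_0=(\Lambda_0,\mu_0)$. Define
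$$K_\theta(u,t)=\mathbb E_\mu[\Delta\mathbf 1\{R\le u\}e^{-Z\Lambda(t)}],\qquad G_\theta(u)=\mu(R\le u),\qquad m_\theta(\eta)=\mathbb E_\mu e^{-Z\Lambda(R+\eta)}.$$
The miscoverage $m_\theta$ decreases continuously from 1 to 0, and strictly wherever it is below 1. Let $\mathcal L_\theta$ be the law of $1-e^{-Z\Lambda(R)}$ under $\mu(\cdot\mid\Delta=1)$.

---

**Algorithm 1. HRC: Hidden-Risk Calibration**

**Input:** level $\alpha$, bounds $B$ and $\pi_0$, triples $(R_i,Y_i,\Delta_i)_{i\le n}$, test prediction $R'$.

1. Compute $\hat K(u,t)=n^{-1}\sum_i\Delta_i\mathbf 1\{R_i\le u,Y_i>t\}$ and $\hat G(u)=n^{-1}\sum_i\mathbf 1\{R_i\le u\}$.
2. Set $\varepsilon_n=\sqrt{32\log(16n(n+1)^2)/n}$ and
$$\hat\Theta=\{\theta\in\Theta:\|K_\theta-\hat K\|_\infty\le\varepsilon_n,\ \|G_\theta-\hat G\|_\infty\le\varepsilon_n\}.$$
3. Set $\hat\eta=\sup_{\theta\in\hat\Theta}m_\theta^{-1}(\alpha-1/n)$. If $\hat\Theta$ is empty or $n\le1/\alpha$, set $\hat\eta=\infty$.

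**Output:** the band $[0,R'+\hat\eta]$ and the confidence set $\hat{\mathcal L}=\{\mathcal L_\theta:\theta\in\hat\Theta\}$.

---

**Theorem 5.1 (Guaranteed coverage).** *HRC is valid for every $n$. Under Assumptions 1–3, the set $\hat{\mathcal L}$ contains $\mathcal L_{\theta_0}$ with probability at least $1-1/n$.*

Validity is built into the algorithm. What needs proof is that the search over all baselines and all hidden risks does not make the band needlessly long.

Let $p(r)=\mathbb P(\Delta=1\mid R=r)$ and $\Gamma=1/\pi_0-1$, and put $v(r)=(1/p(r)-1)/\Gamma\in[0,1]$. Let $Q_r$ be the quantile function of $Z$ given $R=r$ and $\Delta=1$. With $s_\eta(r)=\mathbb P_1(T>r+\eta\mid R=r)$, define
$$m^*(\eta)=\mathbb E\Big[p(R)\Big\{s_\eta(R)+\Gamma\int_0^{v(R)}e^{-Q_R(x)\Lambda_0(R+\eta)}\,dx\Big\}\Big], \tag{2}$$
$$m^{\rm free}(\eta)=\mathbb E\Big[p(R)\Big\{s_\eta(R)+\Gamma\min\big(s_\eta(R),v(R)\big)\Big\}\Big]. \tag{3}$$
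Formula (2) gives the censored patients the lowest *risks* that overlap permits. Formula (3) gives them the longest *survival times*. Let $\eta^*$ be the unique solution of $m^*(\eta^*)=\alpha$.

**Theorem 5.2 (Optimality).** *Let Assumptions 1–3 hold.*

*(a) Under any one of I1–I3, $\hat\eta\to\eta^*$ in probability, and the Wasserstein diameter of $\hat{\mathcal L}$ tends to zero in probability.*

*(b) Every valid second stage satisfies $\mathbb E\,m^*(\tilde\eta)\le\alpha$ for every $n$. If it converges in probability to a constant, that constant is at least $\eta^*$.*

*(c) A second stage that is valid under strong ignorability and overlap alone satisfies $\mathbb E\,m^{\rm free}(\tilde\eta)\le\alpha$. Moreover $m^{\rm free}\ge m^*$, with strict inequality at $\eta$ whenever $\mathbb P(\pi_0<p(R)<1,\ R+\eta>0)>0$.*

The limit $\eta^*$ does not depend on $B$, so a loose bound on the predictor costs nothing asymptotically.

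## 6 A Worked Example

We report no experiments. The following values are computed from (2) and (3).

Let $\Lambda_0(t)=t$, $p\equiv1/2$ and $\pi_0=0.1$, and let $R$ be uniform on $\{1,2\}$. Among uncensored patients let $Z=3U/R$, where $U$ is uniform on $[0.8,1.2]$ and independent of $R$. The network thus misses a factor of up to 20% in each hazard. Condition I3 holds.

| Miscoverage of $[0,R]$ | Value |
|---|---|
| Among uncensored patients | 0.053 |
| Worst case in the population, with proportional hazards | 0.069 |
| Worst case in the population, without proportional hazards | 0.264 |

At level $\alpha=m^*(0)$, HRC asymptotically leaves the band unchanged. A convergent second stage that is valid without proportional hazards must add at least about $0.68$, which increases the mean length by 45%.

## 7 Conclusion

Under proportional hazards and strong ignorability, a wrong network generically reveals the law of the risks that it has missed. This determines the distribution of individual coverage among uncensored patients and the optimal weight-free band. Three matters remain open. We prove no rate in Theorem 5.2(a). Algorithm 1 is an infinite-dimensional optimization for which we give no efficient implementation. Finally, the necessity of I1 is proved only in the setting of Theorem 4.2(b).

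# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 4.1

Let $L(s)=\mathbb Ee^{-sW}$, where $W>0$ is sub-Poisson. The inequality $rw\le\gamma w\log w+\gamma e^{r/\gamma}$ gives $\mathbb Ee^{rW}\le\mathbb E[W^{\gamma W}]\exp(\gamma e^{r/\gamma})$ for every $\gamma>0$. Hence $L$ is entire, $|L|\le1$ on $\operatorname{Re}s\ge0$, and
$$r\,\mathbb EW\le\log M(r,L)=\log\mathbb Ee^{rW}\le e^{o(r)}. \tag{4}$$
If $W\le b$, then $\log M(r,L)\le br$. Conditioning on an event of positive probability preserves the sub-Poisson property.

**Step 1: a common factor.** Under I1 or I2, let $A_1,A_2$ be the two given strata. Under I3, let $A_1=\mathbb R$ and choose $A_2$ with $S_{A_2}\ne S_{A_1}$. Write $L_i=L_{A_i}$, and let $\tilde L_i$ be the corresponding transforms of the explanation. By (1),
$$\tilde L_i(\tilde\Lambda(t))=L_i(\Lambda_0(t)),\qquad 0\le t<\tau,\quad i=1,2. \tag{5}$$

Since $L_1'(0)\neq0$, the function $\phi=L_1^{-1}\circ\tilde L_1$ is holomorphic near $0$, with $\phi(0)=0$. It equals $\Lambda_0\circ\tilde\Lambda^{-1}$ at small positive arguments. By (5) and the identity theorem, $\tilde L_i=L_i\circ\phi$ near $0$ for both $i$. Lemma A.1 gives nonconstant entire functions with
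$$L_i=f_i\circ h,\qquad\tilde L_i=f_i\circ\tilde h,\qquad h(0)=\tilde h(0)=0.$$

**Step 2: $h$ has zero type.** Suppose first that I1 or I3 holds, so that $Z\le b$ under $\mathbb P_1$. Then $f_1$ and $f_2$ are not both polynomials. Under I1, this is because any two polynomials in one variable are algebraically dependent. Under I3, it is Lemma A.3.

Choose a transcendental $f_i$, so that $\log M(\rho,f_i)/\log\rho\to\infty$. For $\rho=c_0M(r/2,h)$, Lemma 1(1) gives $\log M(\rho,f_i)\le br$. Hence $\log\rho=o(r)$, as claimed.

Now suppose that I2 holds and $h$ does not have zero type. Then there are $\epsilon>0$ and $r_j\to\infty$ with $\rho_j:=c_0M(r_j/2,h)\ge e^{\epsilon r_j}$. By Lemma 1(1) and (4),
$$\log M(\rho_j,f_1)\le e^{o(r_j)}\le\rho_j^{o(1)}.$$
By Lemma 1(2), there are arbitrarily large circles centred at $0$ on which $|f_1|>1$. The connected set $h([0,\infty))$ avoids these circles, so it is bounded.

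As $s\to+\infty$, the cluster set of $h(s)$ is connected and consists of zeros of $f_1$. It is therefore a single point $w_0$. Choose a local coordinate $\zeta$ at $w_0$ with $f_1=\zeta^k$. For large $s$, continuity gives $\zeta(h(s))=\omega L_1(s)^{1/k}$ for a fixed root of unity $\omega$. Expanding $f_2$ in $\zeta$ expresses $L_2$ as a convergent power series in $L_1^{1/k}$. This contradicts I2.

**Step 3: conclusion.** By Lemma A.2, $h(s)=\lambda s$ with $\lambda\ne0$. Hence $\tilde L_1=L_1\circ\Phi$, where $\Phi=\tilde h/\lambda$ is entire and $\Phi(0)=0$. Lemma 1(1) and (4) give
$$c_0\,\mathbb E_1[Z\mid R\in A_1]\,M(r/2,\Phi)\le\log M(r,\tilde L_1)\le e^{o(r)}.$$
So $\Phi$ has zero type, and Lemma A.2 gives $\Phi(s)=cs$. Differentiating $\tilde L_1(s)=L_1(cs)$ at $0$ shows that $c>0$.

Equation (5) now yields $\Lambda_0=c\tilde\Lambda$ on $[0,\tau)$. By (1), for every Borel $A$ and all $s$ in an interval,
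$$\mathbb E[\mathbf 1\{\tilde R\in A\}e^{-s\tilde Z}]=\mathbb E_1[\mathbf 1\{R\in A\}e^{-scZ}].$$
Uniqueness of Laplace transforms shows that the explanation is correct. ∎

**Technical Lemmas.**

**Lemma A.1.** *Let $F,\tilde F:\mathbb C\to\mathbb C^2$ be entire, with nonconstant first coordinates. Suppose that $\tilde F=F\circ\phi$ near $0$, where $\phi$ is holomorphic and $\phi(0)=0$. Then there are entire maps $f:\mathbb C\to\mathbb C^2$ and $h,\tilde h:\mathbb C\to\mathbb C$ with $F=f\circ h$, $\tilde F=f\circ\tilde h$ and $h(0)=\tilde h(0)=0$.*

*Proof.* We use the classical construction of the analytic configuration (Weyl, 1964, §§2–3). A *branch* is an injective holomorphic germ $\nu:(\mathbb C,0)\to\mathbb C^2$, taken up to biholomorphic change of parameter. The branches form a Hausdorff one-dimensional complex manifold $\mathcal B$. The chart at $\nu$ sends a small $z$ to $\nu(z+\cdot)$, and the centre map $\nu\mapsto\nu(0)$ is holomorphic.

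We lift $F$ to $\mathcal B$. Near a point $s_0$, choose a coordinate $\zeta$ with $F_1=F_1(s_0)+\zeta^k$. The $k$-th roots of unity $\omega$ with $F_2(\omega\zeta)\equiv F_2(\zeta)$ form a group, say of order $d$. For each other root, $F_2(\omega\zeta)-F_2(\zeta)$ has an isolated zero at $0$. Hence $F=\nu(\zeta^d)$, where $\nu$ is injective near $0$.

The branch $\nu$ is unique. Indeed, suppose that $\nu\circ\sigma=\nu'\circ\sigma'$ for injective germs $\nu,\nu'$ and nonconstant germs $\sigma,\sigma'$. Then $\sigma$ and $\sigma'$ have the same fibres, so they differ by a biholomorphism.

Uniqueness shows that $s_0\mapsto\nu$ is a holomorphic map $\mathbb C\to\mathcal B$, equal to $\zeta^d$ in the chart above. The same construction lifts $\tilde F$, and uniqueness shows that the two lifts agree at $0$. They therefore take values in one component $\mathcal S$ of $\mathcal B$.

By uniformization, the universal cover of $\mathcal S$ is the sphere, the disc or the plane. It is not the sphere, since the centre map is nonconstant. It is not the disc, by Liouville's theorem. Lift both maps to the plane so that they agree at $0$, and make their common value the origin. These lifts are $h$ and $\tilde h$, and $f$ is the covering map followed by the centre map. ∎

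**Lemma A.2.** *Let $L$ be the entire Laplace transform of a positive random variable. If $L=f\circ h$, where $f,h$ are entire and $h$ has zero type, then $h$ is affine.*

*Proof.* Let $E$ be the closure of a component of $\{|f|>2\}$. It is connected, and it is unbounded by the maximum principle. Since $|L|\le1$ on the right half-plane, $h$ maps that half-plane into one component $\Omega$ of $\mathbb C\setminus E$. This component is simply connected, because $E\cup\{\infty\}$ is connected.

Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=h(1)$. Schwarz's lemma gives
$$|\chi^{-1}(h(s))|\le\varrho:=\frac{|s-1|}{|s+1|},\qquad 1-\varrho\ge\frac{2\operatorname{Re}s}{|s+1|^2}.$$
By Koebe's growth theorem,
$$|h(s)-h(1)|\le\frac{|\chi'(0)|}{(1-\varrho)^2}\le\frac{|\chi'(0)|\,|s+1|^4}{4(\operatorname{Re}s)^2}.$$

On the line $\operatorname{Re}s=1$ this is a polynomial bound, so $h$ is a polynomial by Lemma 1(3). The bound on the positive axis shows that its degree is at most 2. If the degree were 2, then $L(s)=L(s_1-s)$ for some $s_1\in\mathbb C$. As $s\to-\infty$ the left side diverges and the right side stays bounded, a contradiction. ∎

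**Lemma A.3.** *Assume the density condition in I3, and put $L=L_{\mathbb R}$. If $L=f_1\circ h$ and $L_A=f_2\circ h$ for polynomials $f_1,f_2$ and an entire $h$, then $L_A=L$.*

*Proof.* For some $k\ge1$ we have $N(s):=s^kL(s)=\int e^{-sz}\sigma(dz)$, where the finite signed measure $\sigma$ has an atom at the upper endpoint $b$. By dominated convergence, as $\operatorname{Re}s\to-\infty$,
$$e^{bs}N(s)\to\sigma\{b\},\qquad e^{bs}N'(s)\to-b\,\sigma\{b\},$$
uniformly in $\operatorname{Im}s$. Thus $L'/L=N'/N-k/s\to-b$, and all zeros of $L'$ lie in a half-plane $\operatorname{Re}s\ge-x$. In that half-plane, $L(s)=O(|s|^{-k})$. Consequently, for each $y\ne0$, the equations $L=y$ and $L'=0$ have only finitely many common solutions.

As $s\to+\infty$ we have $L(s)\to0$, so $h(s)$ converges to a root $w_0$ of $f_1$. Suppose that $f_1'(w_1)=0$ and $f_1(w_1)\ne0$. By the previous paragraph, $h-w_1$ has finitely many zeros. Also $|h|=O(1+|L|)$, so Hadamard's theorem gives $h=w_1+q(s)e^{\lambda s}$ with a polynomial $q$. Then $q(s)e^{\lambda s}\to w_0-w_1\neq0$ as $s\to+\infty$. This forces $h$ to be constant, which is impossible.

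Hence every root of $f_1'$ is a root of $f_1$. If $f_1$ has degree $d$ and $j$ distinct roots, these account for exactly $d-j$ of the $d-1$ roots of $f_1'$. So $j=1$ and $f_1(w)=c(w-w_0)^d$.

It follows that $f_2/f_1$ is a Laurent polynomial in $w-w_0$. On the real line, $0<L_A/L\le1/\mathbb P_1(R\in A)$. Since $h(s)\to w_0$ as $s\to+\infty$ and $|h(s)|\to\infty$ as $s\to-\infty$, this Laurent polynomial has no pole at $w_0$ or at infinity. It is therefore constant, and evaluation at $s=0$ shows that the constant is 1. ∎

### A.2 Proof of Theorem 4.2

**(a)** Work under $\mathbb P_1$, with $Z\le b$. Given $(R,Z)$, draw $N\sim\mathrm{Poisson}(Z)$. Put $\tilde R=R$ and $\tilde Z=\epsilon(Z+N)$, where $0<\epsilon<1/\gamma$. Then
$$\mathbb E[e^{-s\tilde Z}\mid R,Z]=e^{-Z\psi(s)},\qquad\psi(s)=\epsilon s+1-e^{-\epsilon s}.$$
So $\tilde\Lambda=\psi^{-1}\circ\Lambda_0$ gives an explanation. It is incorrect because $\psi$ is linear on no interval.

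We have $\mathbb P(N=j)\le b^j/j!=e^{-(1+o(1))j\log j}$, while $\tilde Z^{\gamma\tilde Z}\le e^{(\gamma\epsilon+o(1))j\log j}$ on $\{N=j\}$. The required moment is therefore finite.

**(b)** Sufficiency is Theorem 4.1. Suppose that I1 fails. Let $\nu_i$ be the law of $Z$ at the $i$-th value of $R$, and $L_i$ its Laplace transform. Lemma A.4 gives $L_i=f_i\circ H$. Let $d_i$ be the degree of $f_i$, and let $k_i\ge1$ be the order of its zero at $0$.

We have $|H|^{d_i}=O(1+|L_i|)$ everywhere. As $\operatorname{Re}s\to+\infty$, $L_i\to0$ uniformly. By connectedness $H\to0$ uniformly as well, and there $|H|^{k_i}=O(|L_i|)$. Hence
$$H(s)=O(e^{-(a_i/k_i)\operatorname{Re}s})\ \text{ on }\operatorname{Re}s\ge0,\qquad H(s)=O(e^{-(b_i/d_i)\operatorname{Re}s})\ \text{ on }\operatorname{Re}s\le0.$$

By the Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1), an entire function that is $O(e^{-x\operatorname{Re}s}+e^{-y\operatorname{Re}s})$, with $x\le y$, is the Laplace transform of a distribution supported in $[x,y]$. Apply this with $[0,b_i/d_i]$, and with $[a_i/k_i,y]$ for large $y$. It follows that $H$ is the transform of a real distribution $\sigma$. The convex hull $[x_0,x_1]$ of its support satisfies
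$$a_i\le k_ix_0,\qquad d_ix_1\le b_i\qquad\text{for all }i. \tag{6}$$
Reading powers as convolution powers, we have $\nu_i=f_i(\sigma)$. Since $\nu_i$ does not have finite support, $x_0<x_1$.

Choose a nonzero real $\beta\in C_c^\infty(x_0,x_1)$ with $\int\beta(z)\,dz=\int z\beta(z)\,dz=0$. Put $\tilde\nu_i=f_i(\sigma+\epsilon\beta)$. The difference $\tilde\nu_i-\nu_i$ is a fixed linear combination of the terms
$$\epsilon^l\,\beta^{*l}*\sigma^{*(j-l)},\qquad k_i\le j\le d_i,\quad1\le l\le j.$$
Each term is smooth and compactly supported in $(jx_0,jx_1)$, which lies in $(a_i,b_i)$ by (6). The density of $\nu_i$ is bounded below on compact subsets of that interval. So for small $\epsilon>0$ every $\tilde\nu_i$ is nonnegative, and its mass is $f_i(1)=1$.

Let $\tilde H$ be the transform of $\sigma+\epsilon\beta$. Both $f_1\circ H$ and $f_1\circ\tilde H$ are strictly decreasing on $[0,\infty)$. Hence $H$ and $\tilde H$ are injective there, and each decreases from 1 to 0. Therefore $\tilde\Lambda=\tilde H^{-1}\circ H\circ\Lambda_0$ is a baseline. Together with the conditional laws $\tilde\nu_i$, it satisfies (1).

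If this explanation were correct, then $\tilde H(s)=H(cs)$ identically. Since $\tilde H'(0)=H'(0)\ne0$, we would have $c=1$ and so $\beta=0$, a contradiction. ∎

**Technical Lemmas.**

**Lemma A.4.** *Let $L_1,\dots,L_J$ be Laplace transforms of bounded positive variables, any two of which are algebraically dependent. Then $L_i=f_i\circ H$, where the $f_i$ are real polynomials and $H$ is entire and real on $\mathbb R$, with $H(0)=1$ and $H(+\infty)=0$.*

*Proof.* Put $F=(L_1,\dots,L_J)$. The $L_i$ generate an integral domain of transcendence degree one, so the Zariski closure of $F(\mathbb C)$ is an irreducible affine curve $V$. Its normalization $f:\mathcal N\to V$ is proper, has finite fibres, and is biholomorphic outside a finite set. By the removable singularity theorem, $F=f\circ H$ for a holomorphic $H:\mathbb C\to\mathcal N$.

Since $F(s)\to0$ as $s\to+\infty$, properness and connectedness show that $H(s)$ converges in $\mathcal N$. A smooth affine curve that receives a nonconstant holomorphic map from $\mathbb C$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$, because all others are covered by the disc.

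In the second case the $f_i$ are Laurent polynomials. By properness one of them has a pole at infinity, so $|H|=O(1+|F|)$. Then $H$ is zero-free and of exponential type, which gives $H=ce^{\lambda s}$. Its nonzero limit at $+\infty$ forces $\lambda=0$, which is impossible.

So $\mathcal N=\mathbb C$ and the $f_i$ are polynomials. After an affine change of coordinate, $H(0)=1$ and $H(+\infty)=0$.

Since $F$ is real on $\mathbb R$, conjugating the coefficients of $f$ gives another normalization $\bar f$ of $V$. Thus $\bar f=f\circ\chi$ with $\chi$ affine, and $H(s)=\chi\big(\overline{H(\bar s)}\big)$. Evaluation at $0$ and $+\infty$ shows that $\chi$ fixes 1 and 0. So $\chi$ is the identity, and $f$ and $H$ are real. ∎

### A.3 Proof of Theorem 5.1

By Assumptions 1–3, $\theta_0\in\Theta$, and $\hat K,\hat G$ have means $K_{\theta_0},G_{\theta_0}$. The sets that define them have shatter coefficient $s(n)\le2(n+1)^2$. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation larger than $\varepsilon$ by $8s(n)e^{-n\varepsilon^2/32}$ (Devroye, Györfi and Lugosi, 1996, Theorem 12.5). Hence the event $\mathcal G_n=\{\theta_0\in\hat\Theta\}$ has probability at least $1-1/n$. This proves the statement about $\hat{\mathcal L}$.

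If $n\le1/\alpha$, the band is $[0,\infty]$. Otherwise $\hat\eta\ge\eta_n:=m_{\theta_0}^{-1}(\alpha-1/n)$ on $\mathcal G_n$. Miscoverage then implies $\mathcal G_n^c$ or $\{T'>R'+\eta_n\}$, and the probabilities of these events sum to at most $\alpha$. ∎

### A.4 Proof of Theorem 5.2

**The worst candidate.** Call $w(r,z)$ *admissible* if $1\le w\le1/\pi_0$ and $\mathbb E[\Delta w(R,Z)\mid R]=1$. Let $\kappa$ be the measure $\mathbb P((R,Z)\in\cdot\,,\Delta=1)$. An admissible $w$ defines a candidate $\theta_w\in\Theta$ with baseline $\Lambda_0$, measure $\kappa$ on $\{\Delta=1\}$, and measure $(w-1)\kappa$ on $\{\Delta=0\}$. It has the same $K$ and $G$ as the truth. The truth itself corresponds to $w_0=1/\mathbb P(\Delta=1\mid R,Z)$.

Under $\mathbb P_1$, write $Z=Q_R(V)$ with $V$ uniform and independent of $R$. Put
$$w^*=1+\Gamma\,\mathbb P_1(V\le v(R)\mid R,Z).$$
This is admissible because $p(1+\Gamma v)=1$. For any admissible $w$, the function $(w-1)/\Gamma$ lies in $[0,1]$ and has $\mathbb P_1$-conditional mean $v(R)$ given $R$. Among such functions, the integral against a nonincreasing function of $V$ is largest for $\mathbf 1\{V\le v(R)\}$. Thus, for bounded nonincreasing $\varphi$,
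$$\mathbb E_1[(w-1)\varphi(Z)\mid R]\le\Gamma\int_0^{v(R)}\varphi(Q_R(x))\,dx=\mathbb E_1[(w^*-1)\varphi(Z)\mid R]. \tag{7}$$
Here $\varphi$ may depend on $R$. It follows that $m_{\theta_w}\le m_{\theta_{w^*}}=m^*$. In particular, $\eta^*$ is well defined.

**(a)** Suppose that $\theta=(\Lambda,\mu)\in\Theta$ has the same $K$ and $G$ as $\theta_0$. Apply Theorem 4.1 with $\tau=\infty$ to $\mu(\cdot\mid\Delta=1)$. After a rescaling that changes neither $m_\theta$ nor $\mathcal L_\theta$, the baseline is $\Lambda_0$ and the measure on $\{\Delta=1\}$ is $\kappa$. The function $w=1/\mu(\Delta=1\mid R,Z)$ is admissible because $G_\theta=G_{\theta_0}$, and the rescaled candidate is $\theta_w$. Therefore
$$m_\theta\le m^*,\qquad\mathcal L_\theta=\mathcal L_{\theta_0}. \tag{8}$$

Let $\Theta_n$ be the deterministic set of candidates whose $K$ and $G$ are within $2\varepsilon_n$ of the true ones. On $\mathcal G_n$ we have $\theta_{w^*}\in\hat\Theta\subset\Theta_n$, so $\hat\eta\ge\eta^*$. By Lemma A.5 and (8), for each $\epsilon>0$,
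$$\limsup_{n\to\infty}\sup_{\theta\in\Theta_n}m_\theta(\eta^*+\epsilon)\le m^*(\eta^*+\epsilon)<\alpha.$$
Hence $\hat\eta\le\eta^*+\epsilon$ on $\mathcal G_n$ for all large $n$.

The same lemma and (8) show that $\mathcal L_\theta\to\mathcal L_{\theta_0}$ uniformly over $\theta\in\Theta_n$. This convergence holds in Wasserstein distance, which metrizes weak convergence on $[0,1]$.

**(b)** We realize $\theta_{w^*}$ without changing the observed triples. Let $\bar F_r$ and $\bar F_r^*$ be the survival functions of $T$ given $R=r$ and $\Delta=0$, under $\theta_0$ and $\theta_{w^*}$ respectively. Both are continuous and strictly decreasing. By (7) with $w=w_0$, we have $\bar F_r^*\ge\bar F_r$.

For uncensored patients set $(Z^*,T^*)=(Z,T)$. For a censored patient, keep $R$ and $C$, and put
$$T^*=(\bar F_R^*)^{-1}(\bar F_R(T))\ge T>C.$$
Then draw $Z^*$ from its conditional law under $\theta_{w^*}$ given $(R,T^*,\Delta=0)$.

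With the covariate $X^*=(R,Z^*)$, the new population satisfies Assumptions 1–3. Its triples $(R,Y,\Delta)$ are the original ones, and its miscoverage function is $m^*$. Validity in this population gives $\mathbb E\,m^*(\tilde\eta)\le\alpha$. The statement about limits follows by bounded convergence.

**(c)** Strong ignorability and overlap give $\mathbb P(\Delta=1\mid R,T)\ge\pi_0$. So, given $R=r$, the law of $T$ among censored patients has density at most $1/v(r)$ with respect to its law among uncensored patients. It is therefore stochastically dominated by the normalized upper $v(r)$-fraction of the uncensored law.

Use this upper fraction as $\bar F_r^*$ in the coupling of part (b), and take $X^*=(R,T^*)$. Strong ignorability holds because $T^*$ is a function of $X^*$, and $\mathbb P(\Delta=1\mid X^*)\in\{\pi_0,1\}$. The observed triples are unchanged and the miscoverage function is (3). This proves the bound.

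Finally, the integrand in (2) lies in $(0,1]$ and has integral $s_\eta(R)$ over $[0,1]$. Its integral over $[0,v(R)]$ is thus at most $\min(s_\eta(R),v(R))$. The inequality is strict when $0<v(R)<1$ and $R+\eta>0$. ∎

**Technical Lemmas.**

**Lemma A.5.** *Let $\theta_j=(\Lambda_j,\mu_j)\in\Theta$, $j\ge1$, satisfy $K_{\theta_j}\to K_{\theta_0}$ and $G_{\theta_j}\to G_{\theta_0}$ uniformly. Then there are a subsequence and a candidate $\theta\in\Theta$, with the same $K$ and $G$ as $\theta_0$, such that $m_{\theta_j}\to m_\theta$ pointwise and $\mathcal L_{\theta_j}\to\mathcal L_\theta$ weakly.*

*Proof.* The laws $\mu_j$ are tight, so along a subsequence they converge weakly to some $\mu$. The overlap condition is an inequality between measures and passes to the limit.

The functions $\ell_j(s)=\mathbb E_{\mu_j}[\Delta e^{-sZ}]$ converge uniformly on $[0,\infty)$ to $\ell(s)=\mathbb E_\mu[\Delta e^{-sZ}]$. Moreover,
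$$\ell_j(\Lambda_j(t))=K_{\theta_j}(\infty,t)\to\ell_0(\Lambda_0(t)).$$
Taking $t=0$ gives $\ell(0)=\ell_0(0)$. Hence $\ell$ and $\ell_0$ are decreasing homeomorphisms of $[0,\infty)$ onto the same interval. It follows that $\Lambda_j$ converges pointwise to the baseline $\Lambda=\ell^{-1}\circ\ell_0\circ\Lambda_0$. By monotonicity, the convergence is locally uniform.

Put $\theta=(\Lambda,\mu)$. Then $G_\theta=G_{\theta_0}$. Also $K_\theta(u,\cdot)=K_{\theta_0}(u,\cdot)$ at every continuity point $u$ of $G_{\theta_0}$, and so at every $u$ by right-continuity. The bounded continuous functions $e^{-z\Lambda_j(r+\eta)}$ converge locally uniformly in $(r,z)$. Together with the weak convergence of $\mu_j$, this gives the two remaining claims. ∎

## B Supplementary Notes

### B.1 Condition I1 is generic

Take any pair of bounded risk laws, and any second bounded pair satisfying I1, such as the point masses at $1$ and $\sqrt2$. Mix the two pairs with weights $1-\epsilon$ and $\epsilon$. For each $D$, the Gram determinant in $L^2[0,1]$ of the monomials $L_1^jL_2^k$, $j+k\le D$, is a polynomial in $\epsilon$. It is nonzero at $\epsilon=1$. Hence I1 holds for all but countably many $\epsilon\in[0,1]$.

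### B.2 An exceptional family

Suppose that under $\mathbb P_1$ we have $Z=\xi_1+\dots+\xi_N$. Here $N\ge1$ is bounded, and the $\xi_j$ are i.i.d., positive, bounded and independent of $(R,N)$. If $H$ is the Laplace transform of $\xi_1$, then
$$S_A(t)=\mathbb E_1[H(\Lambda_0(t))^N\mid R\in A].$$
Any other law for the summands, with transform $\tilde H$, gives an explanation with baseline $\tilde H^{-1}\circ H\circ\Lambda_0$. The case $N\equiv1$ is a prediction independent of $T$. So the dependence required in I3 is also necessary.

### B.3 The role of strong ignorability

Suppose that we assume only $T\perp C\mid X$. Add an independent fair sign $\xi$ to the covariate, and let $0\le\epsilon<\min(1,\inf Z)$. Let $T$ and $C$ be conditionally independent exponential variables with rates $Z+\epsilon\xi$ and $1-\epsilon\xi$.

After averaging over $\xi$, the conditional density of $(Y,\Delta)$ is $Z^\Delta e^{-(Z+1)Y}$ for every $\epsilon$. The individual risks depend on $\epsilon$, while the law of $(R,Y,\Delta)$ does not. Conditionally independent censoring therefore does not identify the hidden risks, even when they are bounded and the baseline is known.
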